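# A SHORT PROOF OF THE REGRET BOUND FOR LLM-GUIDED ACQUISITION SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

LPG-UCB chooses acquisition functions in Bayesian optimization by combining scores from a large language model with observed rewards. Its main guarantee bounds expected dynamic regret in terms of noise, reward decay and prior error. The existing proof constructs confidence intervals that hold for all arms and rounds and carries them through the posterior update. We give a self-contained proof that uses no confidence intervals or tail bounds. It consists of one identity for the selection score, one application of Jensen's inequality, and a sum over rounds. Under the same assumptions, it gives a stronger bound with explicit constants. For $K$ arms and $T$ rounds, the statistical term improves from order $\sqrt{T\log(KT/\delta)}$ to order $\sqrt{T\log(2K)}$, and the term involving the failure probability $\delta$ disappears.

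## 1 INTRODUCTION

Bayesian optimization (BO) uses an acquisition function (AF) to decide where to evaluate an expensive objective, and the best AF can change during a run. Anonymous (2026) proposed LPG-UCB, which treats each AF as a bandit arm and takes scores from a large language model (LLM) as Gaussian prior means. Their Theorem 1 bounds its expected dynamic regret when mean rewards decrease over time and all arms receive feedback in every round.

Their proof, the only one we know of, follows the usual pattern for upper confidence bound (UCB) algorithms. It derives tail bounds, distributes a failure probability over all arms and rounds, and obtains upper and lower confidence bounds from the empirical means. It then converts these into posterior confidence bounds and treats the confidence event and its complement separately. The conclusion, however, concerns only an expectation. *Is the confidence event needed at all?*

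It is not. With feedback on every arm, the sample sizes are deterministic, so each round can be bounded in expectation on its own. This paper contributes the following:

- We prove the theorem at full strength by a short direct argument that imports no lemma from the original paper and no concentration theorem.
- We obtain explicit constants and remove both the $\sqrt{\log T}$ factor and the failure-probability term.

## 2 BACKGROUND

This section reviews related work and identifies the sources of the ideas in the proof.

### 2.1 Adaptive AF Selection and Rotting Bandits

GP-Hedge (Hoffman et al., 2011) uses surrogate predictions to give feedback to every AF in a portfolio. Bandits with decreasing mean rewards were studied by Levine et al. (2017) and, in the restless case, by Seznec et al. (2020). The score of LPG-UCB has the form of the Gaussian upper credible limit of Reverdy et al. (2014). Srivastava et al. (2015) analyzed the effect of an inaccurate prior on that rule, for stationary rewards and bandit feedback.

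We keep several ideas from Anonymous (2026, Appendix H). The posterior error splits into noise, prior error and a nonnegative rotting bias. The prior error of a random arm can be bounded by a sum over arms, and the sums over time can be bounded by integrals. Our change is to eliminate the confidence analysis that connects these steps.

### 2.2 Empirical Maximizers and Expected Maxima

Bounding the loss of an empirical maximizer by two estimation errors is a classical step in learning theory (Devroye et al., 1996, Chapter 8). Bounding an expected maximum through exponential moments and Jensen's inequality is also classical (Boucheron et al., 2013, Section 2.5; see also Jiao et al., 2017, Appendix B.1). For stationary independent rewards and no prior, Bubeck et al. (2011, Corollary 3) obtained the corresponding single-round rate for the empirically best arm, using tail bounds. None of these tools is new here. Our observation is that the two classical steps suffice for LPG-UCB.

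## 3 METHODOLOGY

We recall the parts of LPG-UCB that enter the theorem.

### 3.1 Rewards and LLM Priors

There are $K$ arms and $T$ rounds. In round $t$, the LLM gives each arm $i$ a score $q_{t,i}\in[0,1]$, and an arm $I_t$ is selected. Every arm then receives a reward $r_i^{(t)}\in[-c,c]$, computed from the objective for $I_t$ and from the surrogate for the others. This is the *full active-set setting* of the original theorem.

### 3.2 Gaussian-UCB Selection Rule

Let $\sigma_r^2>0$ be the noise parameter, let $\sigma_{0,i}^2>0$ be the prior variance of arm $i$, and put $a_i=\sigma_r^2/\sigma_{0,i}^2$. The selection score is the posterior mean plus $\beta_t$ posterior standard deviations:

$$
\mathrm{UCB}_i(t)=\frac{a_iq_{t,i}+\sum_{s<t}r_i^{(s)}}{a_i+t-1}+\frac{\beta_t\sigma_r}{\sqrt{a_i+t-1}},
\qquad I_t\in\arg\max_i \mathrm{UCB}_i(t). \tag{1}
$$

Ties are broken arbitrarily. We allow any schedule with $0\le\beta_t\le\beta_{\max}$, including the original choice $\beta_t=\beta_{\max}(1-t/T)$.

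## 4 THEORETICAL ANALYSIS

Let $\mathcal F_{t-1}$ be the history before round $t$, including all earlier rewards. Write

$$
\theta_{t,i}=\mathbb E[r_i^{(t)}\mid\mathcal F_{t-1}]\in[-c,c],\qquad
\xi_{t,i}=r_i^{(t)}-\theta_{t,i},\qquad
i_t^\star\in\arg\max_i\theta_{t,i}.
$$

The dynamic regret is $R_T=\sum_{t=1}^T\Delta_t$, where $\Delta_t=\theta_{t,i_t^\star}-\theta_{t,I_t}$. As in Anonymous (2026), the rotting bias for $t\ge2$ and its total along the selected arms are

$$
b_{t,i}=\frac1{t-1}\sum_{s<t}\theta_{s,i}-\theta_{t,i},\qquad
R_T^{\mathrm{rot}}=\sum_{t=2}^Tb_{t,I_t}.
$$

Also let $C_{\mathrm{rand}}=\sup_{|\theta|\le c}\int_0^1|u-\theta|\,du$. The assumptions are those of the original theorem:

1. **Restless reward evolution:** $\theta_{t,i}=\Theta_i(S_t)$ is a function of the current BO state $S_t$.
2. **Monotone rotting:** $\theta_{t+1,i}\le\theta_{t,i}$ for all $t$ and $i$.
3. **Conditionally sub-Gaussian noise:** $\mathbb E[e^{\lambda\xi_{t,i}}\mid\mathcal F_{t-1}]\le e^{\lambda^2\sigma_r^2/2}$ for all $t$, $i$ and $\lambda\in\mathbb R$.
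4. **LLM prior informativeness:** For some $\gamma\in[0,1]$ and all $t$ and $i$,
$$\mathbb E\big[|q_{t,i}-\theta_{t,i}|\,\big|\,\mathcal F_{t-1}\big]\le\gamma\int_0^1|u-\theta_{t,i}|\,du.$$

The proof does not use Assumption 1. No independence between arms, or between scores and rewards, is assumed.

**Theorem 1 (Regret bound of LPG-UCB).** *Let $\alpha=\sqrt{2\log(2K)}$. In the full active-set setting, Assumptions 1–4 imply that for every $T\ge1$,*

$$
\mathbb E[R_T]\le 2c+(4\alpha+2\beta_{\max})\sigma_r\sqrt T+\mathbb E[R_T^{\mathrm{rot}}]+\gamma C_{\mathrm{rand}}\sum_{i=1}^Ka_i\log\Big(1+\frac T{a_i}\Big). \tag{2}
$$

*In particular, for every $\delta\in(0,1)$, with $\alpha_T=\sqrt{2\log(K\pi^2T^2/(3\delta))}$,*

$$
\mathbb E[R_T]=O\Big((\alpha_T+\beta_{\max})\sigma_r\sqrt T+\mathbb E[R_T^{\mathrm{rot}}]+\gamma C_{\mathrm{rand}}\sum_{i=1}^Ka_i\log\Big(1+\frac T{a_i}\Big)+2cT\delta\Big). \tag{3}
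$$

Statement (3) is Theorem 1 of Anonymous (2026). The term $2c$ in (2) pays for the first round. The original proof has the same term and likewise absorbs it into the $O(\cdot)$.

**Corollary 1 (Sublinear regret).** *Suppose also that $K,c,\sigma_r,a_i,\beta_{\max}$ are fixed and that the law of the infinite mean-reward sequence $(\theta_{t,i})$ does not depend on $T$. Then $\mathbb E[R_T]=o(T)$.*

The restriction to a fixed infinite sequence also applies to the original corollary (Anonymous, 2026, Remark 1). Both results are proved in Appendix A.

## 5 CONCLUSIONS

With feedback on all arms, the regret bound of LPG-UCB follows from comparing the score errors of two arms and taking expectations one round at a time. This removes the confidence analysis from the proof, along with its extra logarithmic factor and failure-probability term.

## A REGRET ANALYSIS

### A.1 Regret Bound

*Proof of Theorem 1.* Fix a round $t=n+1\ge2$. Put $Z_i=\sum_{s=1}^n\xi_{s,i}$ and $M=\max_i|Z_i|$.

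**Score error.** Substituting $\sum_{s=1}^nr_i^{(s)}=n\theta_{t,i}+nb_{t,i}+Z_i$ into (1) gives

$$
\mathrm{UCB}_i(t)-\theta_{t,i}
=\frac{Z_i}{a_i+n}+\frac{a_i(q_{t,i}-\theta_{t,i})}{a_i+n}
+\left[\frac{n\,b_{t,i}}{a_i+n}+\frac{\beta_t\sigma_r}{\sqrt{a_i+n}}\right]. \tag{4}
$$

Assumption 2 gives $b_{t,i}\ge0$, so the bracket lies between $0$ and $b_{t,i}+\beta_{\max}\sigma_r/\sqrt n$. Since $I_t$ has the largest score, $\Delta_t$ is at most the value of (4) at $I_t$ minus its value at $i_t^\star$. When these two arms differ, it follows that

$$
\Delta_t\le\frac{2M}n+\sum_{i=1}^K\frac{a_i|q_{t,i}-\theta_{t,i}|}{a_i+n}+b_{t,I_t}+\frac{\beta_{\max}\sigma_r}{\sqrt n}. \tag{5}
$$

When they coincide, $\Delta_t=0$ and (5) holds as well.

**Noise.** Conditioning successively on $\mathcal F_{n-1},\dots,\mathcal F_0$ and using Assumption 3 gives $\mathbb E[e^{\pm\lambda Z_i}]\le e^{n\lambda^2\sigma_r^2/2}$. Take $\lambda=\alpha/(\sigma_r\sqrt n)$. By Jensen's inequality,

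$$
e^{\lambda\mathbb E[M]}\le\mathbb E[e^{\lambda M}]\le\sum_{i=1}^K\mathbb E\big[e^{\lambda Z_i}+e^{-\lambda Z_i}\big]\le2Ke^{\alpha^2/2}=e^{\alpha^2}.
$$

Hence $\mathbb E[M]\le\alpha\sigma_r\sqrt n$.

**Summation.** Assumption 4 gives $\mathbb E|q_{t,i}-\theta_{t,i}|\le\gamma C_{\mathrm{rand}}$. Taking expectations in (5) therefore yields

$$
\mathbb E[\Delta_t]\le\mathbb E[b_{t,I_t}]+\frac{(2\alpha+\beta_{\max})\sigma_r}{\sqrt n}+\gamma C_{\mathrm{rand}}\sum_{i=1}^K\frac{a_i}{a_i+n}.
$$

Sum over $n=1,\dots,T-1$. The functions $x^{-1/2}$ and $a_i/(a_i+x)$ are positive and decreasing, so their sums are at most their integrals over $(0,T]$, namely $2\sqrt T$ and $a_i\log(1+T/a_i)$. Adding $\Delta_1\le2c$ proves (2).

Finally, $1<\alpha\le\alpha_T$ because $\pi^2T^2/(3\delta)>2$. Thus (2) implies (3), with implied constant $4+2c/\sigma_r$ for all $T$, and with implied constant $6$ once $T\ge c^2/\sigma_r^2$. ∎

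### A.2 Asymptotic Rotting Contribution

*Proof of Corollary 1.* The real sequence $m_t=\sum_i\mathbb E[\theta_{t,i}]$ is bounded and nonincreasing, so it and its running averages converge to the same limit. Since every $b_{t,i}$ is nonnegative,

$$
0\le\mathbb E[b_{t,I_t}]\le\sum_{i=1}^K\mathbb E[b_{t,i}]=\frac1{t-1}\sum_{s<t}m_s-m_t\longrightarrow0.
$$

This upper bound does not depend on $T$, so $\mathbb E[R_T^{\mathrm{rot}}]=o(T)$. The other terms in (2) are $O(\sqrt T)$. ∎
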